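\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newlist{enum}{enumerate}{3}
\setlist[enum]{itemsep=0ex, topsep=1ex, leftmargin=6ex, label={\arabic*})}

\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\pr{\mathrm{P}}
\def\toi{\to\infty}

\begin{document}
\begin{center}
  \textbf{Arithmetic of the eigenvalues of random reversible Markov
    matrices\\ with rational regularization}\\[1ex]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Let $M_n$ be the Markov matrix obtained from the adjacency matrix of
  a $\mathrm G(n,p/n)$ graph by increasing all entries by $c/n$ and
  dividing each row by its sum.  Chi's upper bound on its extremal
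  eigenvalues rests on the fact that trees and unicyclic graphs only
  contribute eigenvalues in $(-\tau_c,\tau_c)$, where
  $\tau_c=1/\sqrt{1+c}$.  For rational $c$, we determine both sets of
  eigenvalues exactly.  If $c$ is a positive integer, Chi's bound is
  the only restriction for unicyclic graphs: every algebraic number
  whose conjugates all lie in $(-\tau_c,\tau_c)$ occurs, and is an
  eigenvalue of $M_n$ with probability bounded away from 0 as $n\toi$.
  Trees are further subject to a divisibility condition and a parity
  condition.  For all real $c>0$ and $p>0$, we show that the atoms of
  the limiting empirical spectral distribution (ESD) are exactly the
  eigenvalues of finite trees.  Thus, for $c=1$, the rational atoms are
  the fractions $r/s$ with $s^2-2r^2\in\{1,2\}$.
\end{abstract}

\section{Introduction} \label{s:intro}
Sparse random graphs give a convenient way to sample large reversible
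Markov matrices whose spectral gap can be adjusted.  Chi \cite{chi}
analyzed such a model and located its spectrum in an explicit interval.
This note asks how much more can be said about the location, that is,
which numbers in the interval are eigenvalues and which carry mass in
the limit.

For a graph $G$, let $A_G$ be its adjacency matrix and $D_G$ the
diagonal matrix of its degrees.  For $c\ge0$, put
\[
  K_G=(D_G+cI)^{-1}A_G,\qquad \tau_c=1/\sqrt{1+c},
\]
where the row of $K_G$ at an isolated vertex is 0.  Fix $p>0$, let $G$
follow the Erd\H os--R\'enyi distribution $\mathrm G(n,p/n)$, and write
$K_n=K_G$.  For $c>0$, the Markov matrix of \cite{chi} is
\[
  M_n=(D_G+cI)^{-1}(A_G+cJ_n),
\]
where all the entries of $J_n$ are $1/n$.  We need three results from
that paper.  First, if $c>0$ and $G$ is a tree or a connected unicyclic
graph, then the eigenvalues of $K_G$ lie in $(-\tau_c,\tau_c)$
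(\cite{chi}, Lemma 4).  The upper bound on the extremal eigenvalues of
$M_n$ is derived from this.  Second, for $c\ge0$ the ESD of $K_n$
converges weakly in probability to a symmetric law $\mu_\infty$, as
does that of $M_n$ for $c>0$.  The $k$th moment of $\mu_\infty$ is
$\mathrm E(K_T^k)_{oo}$, where $T$ is a Galton--Watson tree with root
$o$ and Poisson offspring distribution of mean $p$ (\cite{chi},
Theorem 5).  Third, the largest point in the support of $\mu_\infty$ is
$\tau_c$ (\cite{chi}, Theorem 6).

For adjacency matrices, the corresponding questions have a simple
answer.  Tree components produce a dense set of atoms in the limiting
ESD \cite{bg}.  Estes \cite{estes} showed that every totally real
algebraic integer is an eigenvalue of a graph.  Salez \cite{salez1}
showed that the graph can be taken to be a tree, and deduced that the
atoms are exactly these numbers.  He later proved that on any
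unimodular random tree, the atoms come from finite subtrees
\cite{salez2}.  So for $A_G$, neither cycles nor infinite trees produce
anything new.

For $K_G$ both do.  Let $c=1$.  The number $1/3$ is an eigenvalue of
the 6-cycle, but, as we shall see, of no finite tree.  Next, take a
cubic graph of order $N$ and large girth, and insert two vertices in
each edge.  Assign 0 to the old vertices and $\xi_e$ to both new
vertices on the edge $e$.  If the three $\xi_e$ around each old vertex
have sum 0, the result satisfies $K_Gf=f/3$.  Hence $1/3$ has
multiplicity at least $N/2$ in a graph of order $4N$ that is locally a
tree.

Denote by $\cT_c$ and $\cU_c$ the sets of eigenvalues of $K_G$ as $G$
ranges over finite trees and over connected unicyclic graphs,
respectively.  Both contain 0, and they contain $\pm1$ if and only if
$c=0$.  Put $q=\tau_c^2=1/(1+c)$.  For rational $c$, write $q=a/b$ with
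$a$, $b$ coprime positive integers, so that $c=(b-a)/a$.  Given an
algebraic number $\lambda\ne0$, let $F\in\Z[x]$ be the minimal
polynomial of $(q/\lambda)^2$, scaled to have coprime coefficients.
Let $d$ be its degree, and define the integer
\[
  \Delta=b^dF(a/b).
\]
The first main result is as follows.

\begin{theorem} \label{t:finite}
  Let $c\ge0$ be rational and $\lambda\in\R\setminus\{0,\pm1\}$.  Then
  $\lambda\in\cU_c$ if and only if
  \begin{enum}
  \item[\rm(A)] $\lambda$ is algebraic, and all its conjugates are real
    and lie in $(-\tau_c,\tau_c)$;
  \item[\rm(B)] $\Delta$ is coprime to $a$.
  \end{enum}
  Furthermore, $\lambda\in\cT_c$ if and only if {\rm(A)} holds and
  \begin{enum}
  \item[\rm(C)] $\Delta$ divides $(b-a)b^k$ for some $k\ge0$;
  \item[\rm(D)] if $b-a$ is even, then $2\Delta$ divides $(b-a)b^k$ for
    some $k\ge0$, or $F(x)\equiv x^j(x+1)\pmod 2$ for some $j\ge0$.
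  \end{enum}
\end{theorem}

Since (C) implies (B), $\cT_c\subset\cU_c$.  If $c$ is a positive
integer, then $a=1$ and (B) is void.  In this case Chi's bound for
unicyclic graphs, applied to $\lambda$ and its conjugates, already
excludes every number that can be excluded.  For trees it does not.
For instance, let $c=1$ and $\lambda=r/s$ in lowest terms.  Then (D) is
void, while (A) and (C) say that $s^2-2r^2$ is a power of 2,
necessarily 1 or 2.  So the positive rational numbers in $\cT_1$ are
\[
  1/2,\quad 2/3,\quad 7/10,\quad 12/17,\quad 41/58,\ \ldots,
\]
whereas $\cU_1$ contains every rational number in $(-\tau_1,\tau_1)$.
Condition (D) is not redundant.  For $c=2$ and
$\lambda=(9+3\sqrt2)^{-1/2}$, we have $F(x)=9x^2-18x+7$ and
$\Delta=18$, and only (D) fails.  For $c=0$, (B)--(D) are all void.
Thus the eigenvalues of simple random walks on finite trees are exactly
the algebraic numbers whose conjugates all lie in $[-1,1]$.

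The second main result is that the phenomenon seen in the subdivided
cubic graph never occurs in $\mathrm G(n,p/n)$, even when there is a
giant component.  Here $c$ need not be rational.

\begin{theorem} \label{t:atoms}
  For all real $c\ge0$ and $p>0$, the set of atoms of $\mu_\infty$ is
  $\cT_c$, and the support of $\mu_\infty$ is $[-\tau_c,\tau_c]$.
\end{theorem}

For $M_n$ itself, the two theorems have the following consequence.

\begin{cor} \label{c:mult}
  Fix a rational $c>0$, $p>0$, and a real $\lambda\ne1$.  Let $N_n$ be
  the multiplicity of $\lambda$ as an eigenvalue of $M_n$.
  \begin{enum}
  \item If $\lambda\in\cT_c$, then $\pr\{N_n\ge\delta n\}\to1$ for some
    $\delta>0$.  Otherwise $N_n/n\to0$ in probability.
  \item If $\lambda\in\cU_c\setminus\cT_c$, then
    $\liminf\pr\{N_n>0\}>0$.  If also $p<1$, then $N_n$ is tight and
    $\limsup\pr\{N_n>0\}<1$.
  \item If $\lambda\notin\cU_c$ and $p<1$, then $\pr\{N_n>0\}\to0$.
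  \end{enum}
\end{cor}

In Section \ref{s:obstruct}, we show that the conditions of Theorem
\ref{t:finite} are necessary.  In Section \ref{s:trees}, we construct
the trees.  The plan of collecting the values of a tree recursion into
an additive semigroup, and proving that it is a group, is due to Salez
\cite{salez1}.  His group is an entire number field.  Ours in general
is not, and we study it one prime at a time.  In Section
\ref{s:cycles}, we construct the unicyclic graphs.  Section
\ref{s:atoms} proves Theorem \ref{t:atoms}, using the duality between
supercritical and subcritical Poisson trees.  Finally, Section
\ref{s:mult} proves Corollary \ref{c:mult}.

\subsection{Notation}
Graphs have no loops or multiple edges.  The degree of $v$ is $d(v)$.
In a rooted tree $T$, the root is $o$, the number of children of $v$ is
$k_v$, and $T_v$ is the subtree formed by $v$ and its descendants.
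Given $\lambda\ne0$, denote
\[
  \eta=q/\lambda,\qquad \kappa=\eta^2,\qquad t=\kappa-q,\qquad
  \phi(x)=\frac{\kappa}{1-x}-q=t+\frac{\kappa x}{1-x}.
\]
We regard $\phi$ as a bijection of $\R\cup\{\infty\}$, with
$\phi(1)=\infty$ and $\phi(\infty)=-q$.  The letter $\ell$ stands for a
prime, and $O_\ell$ is the ring of rational numbers whose denominators
are not divisible by $\ell$.

\section{Obstructions for trees and unicyclic graphs}
\label{s:obstruct}
The aim of this section is the following.

\begin{prop} \label{p:nec}
  The conditions in Theorem \ref{t:finite} are necessary.
\end{prop}

We first set up the usual Gaussian elimination along a tree (cf.\
\cite{jt,salez1}), for which $c\ge0$ can be any real number.  Since
$qc=1-q$, a number $\lambda\ne0$ is an eigenvalue of $K_G$, for $G$
connected and of order at least 2, if and only if
\[
  H_G:=q(D_G+cI-\lambda^{-1}A_G)=I+q(D_G-I)-\eta A_G
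\]
is singular.  For a rooted tree $T$, let $H^+_T$ be $H_T$ with $q$
added to the diagonal entry at the root.  Its diagonal entries are
$1+qk_v$.  It is the principal submatrix of $H_G$ on $T$ whenever $T$
is joined to the rest of $G$ by a single edge at $o$.

For finite $T$, define, starting from the leaves,
\begin{align} \label{e:rec}
  s_v=\sum_{w\text{ child of }v}\phi(s_w).
\end{align}
Call $T$ admissible if $s_v\ne1$ for all $v\ne o$, so that all the sums
are finite.  The numbers $h_v=1-s_v$ then satisfy
$h_v=1+qk_v-\kappa\sum_w1/h_w$.  Hence they are the pivots of $H_T^+$
when children are eliminated before their parents, and
\begin{align} \label{e:det}
  \det H^+_T=\prod_v(1-s_v),\qquad
  \det H_T=(1-q-s_o)\prod_{v\ne o}(1-s_v).
\end{align}
Let $\cS$ be the set of values of $s_o$ over all admissible trees.  It
contains 0.  It is closed under addition, as two roots can be
identified.  It contains $\phi(x)$ for every $x\in\cS\setminus\{1\}$,
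as a new root can be placed above the old one.

\begin{lemma} \label{l:target}
  If $s_o=1-q$ for an admissible tree of order at least 2, or if
  $1\in\cS$, then $\lambda\in\cT_c$.
\end{lemma}
\begin{proof}
  The first case follows from \eqref{e:det}.  In the second, some
  $H_T^+$ has a null vector $f\ne0$.  Join the roots of two copies of
  $T$ to a new vertex to get a tree $G$.  The vector equal to $f$ and
  $-f$ on the copies and to 0 at the new vertex is in the kernel of
  $H_G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nec}]
  Let $\lambda$ be an eigenvalue of $K_G$, with $G$ a tree or
  unicyclic.  As $K_G$ is rational, $\lambda$ is algebraic and its
  conjugates are eigenvalues too.  For $c>0$, (A) follows from
  \cite{chi}, Lemma 4.  For $c=0$, the conjugates lie in $[-1,1]$, and
  none is $\pm1$ because $\lambda\ne\pm1$.  Note that by (A) all the
  roots of $F$ exceed $q$, so $\Delta\ne0$.

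  Let $\ell\mid a$.  Then $I+q(D_G-I)$ is invertible over $O_\ell$, so
  $1/\eta$ is an eigenvalue of a matrix over $O_\ell$.  Thus $1/\kappa$
  is integral over $O_\ell$, and by Gauss's lemma $\ell\nmid F(0)$.
  Since $\Delta\equiv b^dF(0)\pmod\ell$, we get (B).

  Now let $G$ be a tree.  Expansion of the determinant gives $\det
  H_G=P(\kappa)$, where
  \[
    P(x)=\sum_{M}(-x)^{|M|}\prod_{v\text{ not covered by }M}
    [1+q(d(v)-1)]\ \in\ \Z[1/b][x],
  \]
  the sum being over the matchings of $G$.  By Gauss's lemma, $P=FW$
  with $W\in\Z[1/b][x]$.  Formula \eqref{e:det} is valid for any values
  of $q$ and $\kappa$ in any field.  Applying it with $\kappa=q$, for
  which all $s_v=0$, we find
  \begin{align} \label{e:ihara}
    F(q)W(q)=P(q)=1-q=(b-a)/b.
  \end{align}
  (This is the Ihara--Bass formula \cite{bass} for a tree.)  Hence (C)
  holds.

  Finally, let $b-a$ be even, so that $a$ and $b$ are odd.  If $W(q)$
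  is even in $\Z[1/b]$, the first alternative in (D) holds.  Suppose
  $W(q)$ is odd.  Then $P\not\equiv0\pmod2$, and $F(q)$ is even by
  \eqref{e:ihara}.  Apply \eqref{e:det} in the field $\mathbb F_2(x)$
  with $q=1$ and $\kappa=x$.  There $\phi(0)=x+1$ and $\phi(x+1)=0$, so
  every $s_v$ is 0 or $x+1$.  It follows that $P\equiv x^m(x+1)$ for
  some $m$.  Modulo 2, $F$ divides $P$ and vanishes at 1, which gives
  the second alternative.
\end{proof}

\section{Construction of trees} \label{s:trees}
In this section and the next, $c$ is rational and $\lambda\ne0$
satisfies (A) and (B).  Then $L=\Q(\kappa)$ is a totally real field of
degree $d$, $\cS\subset L$, and all the conjugates of $t$ are positive.
For each prime $\ell$, put
\[
  Y_\ell=\{y\in L: Nty\in\cS\text{ for some integer $N\ge1$ with }
  \ell\nmid N\},\qquad \Lambda_\ell=O_\ell[\kappa,\kappa^{-1}].
\]
Let $\Sigma$ be the finite set of primes that divide $2\Delta$ but not
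$ab$.

\begin{prop} \label{p:S}
  The set $\cS$ is an additive group and $\cS=\bigcap_\ell tY_\ell$.
  Moreover, $Y_\ell=L$ for $\ell\notin\Sigma$, and $Y_\ell\supset
  O_\ell+2\Lambda_\ell$ for $\ell\in\Sigma$.
\end{prop}

The positivity of the conjugates of $t$ enters through the next lemma.

\begin{lemma} \label{l:group}
  Every element of $L$ has a positive integer multiple in $\cS$, and
  $\cS$ is a group.
\end{lemma}
\begin{proof}
  Embed $L$ in $\R^d=L\otimes\R$ by its conjugates,
  $x\mapsto(x_1,\ldots,x_d)$.  We first show that the convex cone
  generated by $\cS$ is $\R^d$.  Fix an integer $k$ with $kt_i>1$ for
  all $i$.  Then $\cS$ contains $t=\phi(0)$ and $\phi(kt)=-t\theta$,
  where
  \[
    \theta=\frac{1+qk}{kt-1}.
  \]
  All $\theta_i$ are positive, which settles the case $d=1$.  Let
  $d\ge2$.  As $\theta$ generates $L$, the $\theta_i$ are irrational
  and distinct.  Fix $i$.  The numbers $m-m'\theta_i$ with integers
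  $m,m'\ge0$ are dense in $\R$.  So there is a sequence of elements
  $x=t(m-m'\theta)\in\cS$ with $x_i\ne1$ and $x_i\to1$ from a
  prescribed side.  Along it $m'\toi$.  For $j\ne i$,
  \[
    x_j/t_j=x_i/t_i+m'(\theta_i-\theta_j),
  \]
  so $|x_j|\toi$.  Therefore the $i$th coordinate of $\phi(x)\in\cS$
  tends to $+\infty$ or $-\infty$, as we choose, while the other
  coordinates tend to $-q$.  The closure of the cone thus contains all
  the coordinate axes.  Being convex and dense, the cone is $\R^d$.

  By Carath\'eodory's theorem, any $y\in L$ is a nonnegative
  combination of linearly independent elements of $\cS$.  The
  coefficients are rational by independence, so $Ny\in\cS$ for some
  $N\ge1$.  For $x\in\cS$, taking $y=-x$ gives $-x=Ny+(N-1)x\in\cS$.
\end{proof}

Say that a M\"obius map $g$ with coefficients in $L$ preserves $Y_\ell$
if $g(y)\in Y_\ell$ for all $y\in Y_\ell$ with $g(y)\ne\infty$.  Put
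\[
  \psi(y)=\frac{\phi(ty)}t-1=\frac{\kappa y}{1-ty}.
\]
Identify $L$ with $\Q^d$ by means of a basis and give it the
$\ell$-adic topology.  By Cramer's rule, M\"obius maps are continuous
away from their poles.

\begin{lemma} \label{l:local}
  Let $\ell$ be a prime.
  \begin{enum}
  \item $Y_\ell$ is an open and closed $O_\ell$-module that contains 1
    and is preserved by $\psi$.  A composition of maps preserving
    $Y_\ell$ preserves $Y_\ell$.
  \item Every nonzero $x\in1+\ell\Lambda_\ell$ is a unit of
    $\Lambda_\ell$.
  \end{enum}
\end{lemma}
\begin{proof}
  1) By Lemma \ref{l:group}, $Y_\ell$ is an $O_\ell$-module containing
  a basis of $L$.  So it is an open subgroup, and hence closed.  Since
  $\Z$ is dense in $O_\ell$, the group $t^{-1}\cS$ is dense in
  $Y_\ell$.  This group contains 1 and is mapped into itself by $\psi$
  away from the pole.  By continuity, $\psi$ preserves $Y_\ell$.  A
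  composition of preserving maps sends all but finitely many points of
  $Y_\ell$ into $Y_\ell$.  As $Y_\ell$ has no isolated points,
  continuity again applies.

  2) Since $\Q\Lambda_\ell=L$, we have $\ell^k/x\in\Lambda_\ell$ for
  some $k\ge1$.  Then $(1-x)^k\in\ell^k\Lambda_\ell\subset
  x\Lambda_\ell$, so $1\in x\Lambda_\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:S}]
  For $y\in L$, the integers $N$ with $Nty\in\cS$ form an ideal of
  $\Z$.  If $y\in\bigcap Y_\ell$, no prime divides all of them, so
  $ty\in\cS$.  Thus $\cS=\bigcap tY_\ell$.  Also, expanding
  $0=F(q+t)$ in powers of $t$ gives
  \begin{align} \label{e:Fq}
    F(q)\in t\,\Z[1/b][t].
  \end{align}
  Fix $\ell$ and drop it from the notation $Y_\ell$, $O_\ell$,
  $\Lambda_\ell$.

  First, suppose $\ell\nmid a$, so that $1/q\in O$.  A direct
  calculation gives
  \[
    -1-\psi\Bigl(-\frac{1+y}q\Bigr)=\frac{qy}{\kappa+ty}=q\psi^{-1}(y).
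  \]
  So $q\psi^{-1}$ preserves $Y$.  Hence so do $\psi^{-1}$ and
  multiplication by $q$.  If $\ell\mid b$, then $O[q]=\Q$, so $Y$ is a
  $\Q$-vector space and $Y=L$.

  Next, suppose $\ell\nmid ab$.  For $s\in L$, let $\pi_s(y)=y/(1+sy)$.
  Then $\pi_s\circ\pi_{s'}=\pi_{s+s'}$ and $\psi=\kappa\pi_{-t}$.  It
  follows that, for any unit $j$ of $O$,
  \[
    j^{-1}\pi_s(jy)=\pi_{js}(y),\qquad
    \psi^{\mp1}\circ\pi_s\circ\psi^{\pm1}=\pi_{\kappa^{\pm1}s},\qquad
    -\psi^{-1}(-\psi(y))=\pi_{-2t}(y).
  \]
  Every element of $O$ is a sum of units.  So the set of $s$ for which
  $\pi_s$ preserves $Y$ is a $\Lambda$-module, and it contains
  $2t\Lambda$.

  If $\ell$ is odd, then $\pi_{\pm t}$ preserve $Y$.  Since
  $\psi\circ\pi_t$ and $\pi_{-t}\circ\psi^{-1}$ are multiplication by
  $\kappa$ and $\kappa^{-1}$, $Y$ is a $\Lambda$-module, and
  $Y\supset\Lambda$.  If in addition $\ell\nmid\Delta$, then
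  $t\Lambda=\Lambda$ by \eqref{e:Fq}.  In this case
  $\ell^{-k}=\pi_{\ell^k-1}(1)\in Y$ for all $k\ge1$, so $Y=L$.

  If $\ell=2$, let $x\in1+2t\Lambda$ be nonzero.  By Lemma
  \ref{l:local}, $s=(1-x)/x\in2t\Lambda$, so $x=\pi_s(1)\in Y$.  Thus
  $Y\supset O+2t\Lambda$.  From $\kappa=q+t$ and
  $\kappa^{-1}=q^{-1}-t/(q\kappa)$,
  \begin{align} \label{e:Lambda}
    \Lambda=O+t\Lambda,
  \end{align}
  and hence $Y\supset O+2\Lambda$.

  It remains to treat $\ell\mid a$, for which we adapt the induction in
  Step 3 of \cite{salez1}.  We claim that $P(t)/Q(t)\in Y$ whenever
  $P,Q\in O[x]$ have degree at most $r$, $Q(0)=1$, and $Q(t)\ne0$.
  This is clear for $r=0$.  Let $r\ge1$.  Since $q\in\ell O$, $Q(-q)$
  is a unit of $O$.  So we can write $P=jQ+(x+q)V$, with
  $j=P(-q)/Q(-q)\in O$, $V\in O[x]$, and $\deg V<r$.  Put $\tilde
  Q=Q+xV$, which has constant term 1.  If $\tilde Q(t)\ne0$, then
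  \begin{align} \label{e:euclid}
    P(t)/Q(t)=j+\psi\bigl(V(t)/\tilde Q(t)\bigr).
  \end{align}
  Suppose first that $\deg P<r$.  The polynomials of degree less than
  $r$ are spanned over $O$ by those with $j=1$, so we may assume $j=1$.
  Then $\tilde Q=P-qV$ has degree less than $r$, and the claim follows
  from \eqref{e:euclid} and the induction hypothesis.  If $\deg P=r$,
  apply the case just proved to $V/\tilde Q$ and use \eqref{e:euclid}
  again.  In either case, if $\tilde Q(t)=0$, replace $V$ by
  $V+\ell^k$, let $k\toi$, and use the fact that $Y$ is closed.  In the
  first case this replacement keeps $\deg P<r$, because $\tilde Q(t)=0$
  forces $r\ge2$ there.  The claim is proved.

  By (B) and \eqref{e:Fq}, $1\in tO[t]$.  Hence every element of $O[t]$
  has the form $Q(t)$ with $Q(0)=1$.  So $Y$ contains the field of
  fractions of $O[t]$, which is $L$.
\end{proof}

We can now finish the proof of Theorem \ref{t:finite} for trees.
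Assume (A), (C), and (D), and recall that (C) implies (B).  By (C),
$e=(1-q)/F(q)\in\Z[1/b]$.  By \eqref{e:Fq},
\[
  u:=(1-q)/t\in e\,\Z[1/b][t].
\]
Proposition \ref{p:S} then gives $u\in Y_\ell$, except possibly when
$\ell=2\in\Sigma$ and $e$ is odd.  In that case $a$ and $b$ are odd,
and the second alternative in (D) must hold.  From $F(\kappa)=0$ we get
$\kappa^j(\kappa+1)\in2\Lambda_2$, so
$t=(\kappa+1)-(1+q)\in2\Lambda_2$.  By \eqref{e:Lambda},
$u\in\Lambda_2=O_2+2\Lambda_2\subset Y_2$.

Consequently $1-q=tu\in\cS$.  Take an admissible tree with
$s_o=1-q-t$, which exists as $\cS$ is a group, and attach one more leaf
to its root.  By Lemma \ref{l:target}, $\lambda\in\cT_c$.

\section{Construction of unicyclic graphs} \label{s:cycles}
The next result completes the proof of Theorem \ref{t:finite}.

\begin{prop} \label{p:cycle}
  Under {\rm(A)} and {\rm(B)}, $\lambda$ is an eigenvalue of
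  multiplicity 2 of $K_G$ for a graph $G$ that consists of an even
  cycle with trees attached at three consecutive vertices.
\end{prop}

The idea is that the transfer matrix around a bare cycle of suitable
length is congruent to the identity, modulo an ideal contained in
$\cS$.  Three trees then suffice to remove the error.

\begin{proof}
  Take a cycle of length $2m\ge4$, and identify its $i$th vertex with
  the root of an admissible tree having $s_o=x_i\in\cS$.  After the
  vertices off the cycle are eliminated, $H_Gf=0$ becomes
  \begin{align} \label{e:cycle}
    g_if_i=\eta(f_{i-1}+f_{i+1}),\qquad g_i=1+q-x_i,
  \end{align}
  with indices modulo $2m$.  For $z_i=\eta^if_i$, $i\in\Z$, the
  recursion reads
  \[
    \begin{pmatrix}z_{i+1}\\z_i\end{pmatrix}
    =B(g_i)\begin{pmatrix}z_i\\z_{i-1}\end{pmatrix},\qquad
    B(y)=\begin{pmatrix}y&-\kappa\\1&0\end{pmatrix}.
  \]
  Put $g=1+q$ and $B=B(g)$.  It suffices to find $m\ge2$ and
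  $g_1,g_2,g_3\in g+\cS$ with
  \begin{align} \label{e:mono}
    B(g_3)B(g_2)B(g_1)B^{2m-3}=\kappa^mI.
  \end{align}
  Indeed, let all the other $x_i$ be 0.  Since $\kappa^m=\eta^{2m}$,
  every solution of \eqref{e:cycle} on $\Z$ then has period $2m$, and
  the kernel of $H_G$ has dimension 2.

  Let $\Lambda=\bigcap_{\ell\in\Sigma}\Lambda_\ell$, with $\Lambda=L$
  if $\Sigma$ is empty.  This ring contains $q$ and $\kappa^{\pm1}$.
  Choose an integer $N\ge1$, divisible by all the primes in $\Sigma$,
  with $N/(2t)\in\Z[\kappa]$.  By Proposition \ref{p:S},
  $N\Lambda\subset2t\Lambda\subset\cS$.  By Lemma \ref{l:local}, every
  nonzero element of $1+N\Lambda$ has its inverse in $1+N\Lambda$.

  The ring $\Lambda/gN\Lambda$ is finite, because it is annihilated by
  $(a+b)N$ and every finitely generated subgroup of $L$ has at most $d$
  generators.  Since $\det B=\kappa$ is a unit of $\Lambda$, there is
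  $m\ge2$ with $B^m\equiv I$, and so $\kappa^m\equiv1$, modulo
  $gN\Lambda$.  Put
  \[
    C=\kappa^mB^{3-2m},\quad\text{so that}\quad
    C\equiv B^3\ \ (\mathrm{mod}\ gN\Lambda),\quad \det C=\kappa^3.
  \]
  For comparison,
  \begin{align} \label{e:triple}
    B(g_3)B(g_2)B(g_1)=
    \begin{pmatrix}
      * & \kappa^2-\kappa g_2g_3\\ g_1g_2-\kappa & -\kappa g_2
    \end{pmatrix}.
  \end{align}
  We may assume $C_{22}\ne0$, after replacing $m$ by $2m$ if necessary.
  For otherwise $B^{3-2m}$ and $B^{3-4m}$, as M\"obius maps, both send
  0 to $\infty$.  Then $B^{2m}$ fixes $\infty$, so $B^3$ sends 0 to
  $\infty$, contrary to $(B^3)_{22}=-\kappa g\ne0$.  Now define
  \[
    g_2=-C_{22}/\kappa,\qquad g_1=(C_{21}+\kappa)/g_2,\qquad
    g_3=(\kappa-C_{12}/\kappa)/g_2.
  \]
  The product \eqref{e:triple} agrees with $C$ in three entries and in
  determinant.  As $C_{22}\ne0$, it equals $C$, which is
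  \eqref{e:mono}.  Finally, $C\equiv B^3$ shows that $g_2\in
  g(1+N\Lambda)$ and that the numerators of $g_1$ and $g_3$ lie in
  $g(g+N\Lambda)$.  Thus all three $g_i$ lie in $g+N\Lambda\subset
  g+\cS$.
\end{proof}

\section{Atoms of the limit of ESD} \label{s:atoms}
In this section $c\ge0$ is real, and $T$ is the Poisson Galton--Watson
tree with mean $p$, in which the children of each vertex are ordered.
Let $W_T=(D_T+cI)^{-1/2}A_T(D_T+cI)^{-1/2}$, with $W_T=0$ if $T$ is a
single vertex.  This is a self-adjoint contraction on $\ell^2(T)$, and
$(W_T^k)_{oo}=(K_T^k)_{oo}$.  By the moment formula recalled in Section
\ref{s:intro}, $\mu_\infty$ is the expected spectral measure of $W_T$
at $o$.  So $\lambda$ is an atom if and only if, with positive
probability, $W_T$ has a $\lambda$-eigenvector that is nonzero at $o$.
The main part of Theorem \ref{t:atoms} is the following.

\begin{prop} \label{p:noatom}
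  If $\lambda\notin\cT_c$, then $\mu_\infty\{\lambda\}=0$.
\end{prop}

For $p\le1$ this is clear, as $T$ is a.s.\ finite.  Fix $p>1$ and
$\lambda\notin\cT_c$.  Then $\lambda\ne0$, and $1\notin\cS$ by Lemma
\ref{l:target}.

A null function of $H_T$, or of $H^+_{T_v}$, is a real function $f$
annihilated by that matrix and satisfying $\sum_u(1+k_u)f(u)^2<\infty$.
Call $v$ \emph{resonant} if $H^+_{T_v}$ has a null function with
$f(v)\ne0$, and \emph{blocked} if it has a resonant child.  Both
properties depend only on $T_v$.  The \emph{cluster} of an unblocked
vertex $v$ is its component in the subgraph of unblocked vertices of
$T_v$.  Part 3) of the next lemma is the analogue of the finiteness
statement in \cite{salez2}, Theorem 2.

\begin{lemma} \label{l:null}
  Let $f$ be a null function of $H_T$ or of some $H^+_{T_u}$.
  \begin{enum}
  \item $f$ vanishes at the blocked vertices.  In particular, no vertex
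    is both resonant and blocked.
  \item If $f(v)\ne0$, then $f$ is nonzero on the entire cluster of
    $v$.
  \item Almost surely, no null function of $H_T$ is nonzero at all
    points of an infinite connected set, and the root, if resonant, has
    a finite cluster.
  \end{enum}
\end{lemma}
\begin{proof}
  Let $w$ be a child of $v$.  Suppose $f$ and $g$ satisfy the
  summability condition and, on $T_w$, $H^+_{T_w}f=\eta f(v)\delta_w$
  and $H^+_{T_w}g=\eta g(v)\delta_w$.  The double sum $\langle
  g,H^+_{T_w}f\rangle$ converges absolutely, so by symmetry
  \begin{align} \label{e:green}
    f(v)g(w)=g(v)f(w).
  \end{align}
  If $w$ is resonant, we can take $g(v)=0\ne g(w)$, which proves 1).
  If $f(v)\ne0=f(w)$, then by the equation at $w$, $f(w')\ne0$ for some
  child $w'$ of $w$.  The restriction of $f$ to $T_{w'}$ shows that
  $w'$ is resonant, so $w$ is blocked.  This proves 2).

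  Let $V$ be a component of the set of vertices at which some null
  function of $H_T$ is nonzero.  By \eqref{e:green}, the restrictions
  to $V$ of all the null functions are multiples of one nonzero square
  summable function.  Its absolute value is maximal on a finite
  nonempty set $V_0\subset V$, which does not depend on the choice of
  root.  Let every vertex of every infinite $V$ spread unit mass evenly
  over $V_0$.  Each vertex sends mass at most 1, and the vertices of
  such $V_0$ receive infinite mass.  Since $T$ is unimodular, the mass
  transport principle shows that a.s.\ the root does not receive
  infinite mass.  Then a.s.\ no vertex does (\cite{al}, Lemma 2.3), so
  all $V$ are finite.

  Suppose that with positive probability the root is resonant and has
  an infinite cluster.  Then with positive probability it has exactly
  two children, both of this kind.  A suitable combination of their
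  null functions, extended by 0 at $o$, is a null function of $H_T$.
  By 2) it is nonzero on an infinite connected set, a contradiction.
\end{proof}

Let $\alpha=p\,\pr\{o\text{ is resonant}\}$.  We shall show that
$\alpha=0$.  The number of resonant children of $o$ is Poisson with
mean $\alpha$, so
\[
  \zeta:=p\,\pr\{o\text{ is blocked}\}=p(1-e^{-\alpha}).
\]
To count the finite clusters, define a \emph{pattern} to be a finite
ordered rooted tree in which some leaves other than the root are marked
as \emph{stubs}.  Give each stub the value $-q$, and each other vertex
$v$ the value $\phi(s_v)$, where $s_v$ is the sum of the values of its
children.  The pattern is admissible if no vertex except possibly the
root gets the value $\infty$.  As in Section \ref{s:obstruct}, the
numbers $1-s_v$ are then the pivots of the principal submatrix of $H^+$
on the vertices that are not stubs.  For $z\ge0$, give the pattern the
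weight
\[
  z^{\#\text{stubs}}\prod_{v\text{ not a stub}}\frac{pe^{-p}}{k_v!}.
\]
Let $\nu_z$ be the atomic measure on $\R\cup\{\infty\}$ whose mass at
$x$ is the total weight of the admissible patterns with root value $x$.
Denote by $m(z)$ its total mass and by $m_\infty(z)$ its mass at
$\infty$.  These are power series in $z$ with nonnegative coefficients.

\begin{lemma} \label{l:pattern}
  We have $m(\zeta)\le p$ and $m_\infty(\zeta)\ge\alpha$.
\end{lemma}
\begin{proof}
  For an admissible pattern $\sigma$, let $E_\sigma$ be the event that
  $T$ is obtained from $\sigma$ by replacing each stub with a tree
  whose root is blocked.  Then $p\,\pr(E_\sigma)$ is the weight of
  $\sigma$ at $z=\zeta$.  On $E_\sigma$, let $v\ne o$ be a vertex of
  $\sigma$ that is not a stub.  A null function of $H^+_{T_v}$ vanishes
  at the stubs, by Lemma \ref{l:null}.  Since the pivots at and below
  $v$ are nonzero, it vanishes at $v$ too.  So $v$ is not resonant, and
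  neither are the stubs.  It follows that the vertices of $\sigma$
  other than the stubs form exactly the cluster of $o$.  The events
  $E_\sigma$ are therefore disjoint, and $m(\zeta)\le p$.

  Now suppose $o$ is resonant, with null function $f$, $f(o)\ne0$.  Its
  cluster is a.s.\ finite.  Together with the blocked children of its
  vertices, taken as stubs, it forms a pattern $\sigma$.  The function
  $f$ is nonzero on the cluster and zero at the stubs.  By induction
  from the leaves, $(1-s_w)f(w)=\eta f(v)\ne0$ for every $w\ne o$ in
  the cluster, where $v$ is the parent of $w$, and $(1-s_o)f(o)=0$.
  Thus $\sigma$ is admissible with root value $\infty$, and $E_\sigma$
  occurs.  This gives $\alpha\le m_\infty(\zeta)$.
\end{proof}

Let $\rho_z=\nu_z|_\R+z\delta_{-q}$.  Decomposing a pattern at its root
gives, for $0\le z\le\zeta$,
\begin{align} \label{e:nu}
  \nu_z=pe^{-p}\,\phi_*\sum_{k\ge0}\frac{\rho_z^{*k}}{k!},
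\end{align}
where $\phi_*$ denotes the image under $\phi$.  Taking total masses,
\begin{align} \label{e:m}
  m(z)e^{-m(z)}=p\,e^{-p+z-m_\infty(z)}.
\end{align}
For $x>0$, let $x^*$ be the solution $y\in(0,1]$ of $ye^{-y}=xe^{-x}$.
Since $1\notin\cS$, every pattern without stubs is admissible and has a
finite root value.  Hence
\begin{align} \label{e:m0}
  m(0)=p\,\pr\{T\text{ is finite}\}=p^*<1,\qquad
  m(\zeta)\ge p^*+m_\infty(\zeta).
\end{align}
To make use of \eqref{e:m}, we need to know on which side of 1 the
number $m(\zeta)$ lies.  This is decided by the classical argument on
the heaviest atoms of a stationary measure (cf.\ \cite{furst}).

\begin{lemma} \label{l:sub}
  We have $m(\zeta)\le1$.
\end{lemma}
\begin{proof}
  Otherwise $m(z)=1$ for some $0<z<\zeta$.  At this $z$ all the series
  can be differentiated term by term, with finite sums.  By
  \eqref{e:m}, $m'_\infty(z)=1$.  Let $\gamma$ be the probability
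  measure proportional to $\sum_k\rho_z^{*k}/k!$.  By \eqref{e:nu} and
  $m(z)=1$,
  \[
    \nu'_z=\phi_*(\rho'_z*\gamma),\qquad
    \rho'_z=\nu'_z|_\R+\delta_{-q}.
  \]
  Put $\omega=\nu'_z+\delta_{-q}=\rho'_z+\delta_\infty$, a finite
  atomic measure.  Since $\phi(\infty)=-q$, for all
  $x\in\R\cup\{\infty\}$ we get
  \[
    \omega\{\phi(x)\}=\sum_y\gamma\{y\}\,\omega\{x-y\},
  \]
  where $\infty-y=\infty$.  Let $E$ be the finite nonempty set of atoms
  of $\omega$ of maximal mass.  If $\phi(x)\in E$, then $x-y\in E$
  whenever $\gamma\{y\}>0$.  As $z>0$, this applies to $y=0,-q,-2q,
  \ldots$, which forces $x=\infty$.  So $E=\{-q\}$ and also $\infty\in
  E$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:noatom}]
  Suppose $\alpha>0$.  Put $\beta=m_\infty(\zeta)\ge\alpha$ and $\tilde
  p=pe^{-\beta}$.  Then $\zeta\le p-\tilde p$, so by \eqref{e:m},
  $m(\zeta)e^{-m(\zeta)}\le\tilde pe^{-\tilde p}$.  Lemma \ref{l:sub}
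  gives $m(\zeta)\le\tilde p^*$.  With \eqref{e:m0}, this yields
  \begin{align} \label{e:dual}
    (pe^{-\beta})^*\ge p^*+\beta.
  \end{align}
  On the other hand, consider the continuous function $s\mapsto x^*$,
  where $x=pe^{-s}$.  It is decreasing where $x<1$.  Where $x>1$, its
  derivative is $x^*(x-1)/(1-x^*)$.  This is less than 1 because
  $xx^*<1$, which in turn follows from $x-1/x>2\log x$.  Thus
  \eqref{e:dual} is impossible, and $\alpha=0$.

  Consequently, a.s.\ no vertex is blocked.  If $W_T$ has a
  $\lambda$-eigenvector $g$ with $g(o)\ne0$, then $(D_T+cI)^{-1/2}g$ is
  a null function of $H_T$.  By Lemma \ref{l:null} it vanishes nowhere,
  and so, outside a null event, $T$ is finite.  As
  $\lambda\notin\cT_c$, a.s.\ there is no such $g$.
\end{proof}

We can now prove Theorem \ref{t:atoms}.  If $\lambda\in\cT_c$, root a
tree having this eigenvalue at a vertex where an eigenvector is
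nonzero.  Since $T$ is isomorphic to this rooted tree with positive
probability, $\lambda$ is an atom.  Proposition \ref{p:noatom} gives
the converse.

For the support, by \cite{chi}, Theorems 5 and 6, it suffices to show
that $\cT_c$ is dense in $(0,\tau_c)$.  This interval corresponds to
$t\in(0,\infty)$.  Given $0<t_0<t_1$, fix an integer $k>1/t_0$.  Let a
root have $i$ children that are leaves, and $j$ children that have $k$
leaves each.  By \eqref{e:rec}, the condition $s_o=1-q$ is
\[
  i=\frac{1-q}t+j\,\frac{1+qk}{kt-1}.
\]
For large $j$, the right side is positive and continuous on
$[t_0,t_1]$, and varies there by more than 1.  So it is an integer for
some $t\in[t_0,t_1]$, and Lemma \ref{l:target} finishes the proof.

\section{Multiplicities of eigenvalues} \label{s:mult}
We use the following standard facts on $G\sim\mathrm G(n,p/n)$
(\cite{boll}, Chapters 4 and 5).  The number of components isomorphic
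to a given tree, divided by $n$, converges in probability to a positive
constant.  The constant is $e^{-p}$ for a single vertex and
$pe^{-2p}/2$ for a single edge.  The number of components isomorphic to
a given connected unicyclic graph is asymptotically Poisson with
positive mean.  If $p<1$, then with probability tending to 1 all the
components are trees or unicyclic, the total order of the unicyclic
ones is tight, and the probability that $G$ is a forest has a positive
limit.

\begin{lemma} \label{l:secular}
  Let $c>0$ and $\lambda\notin\cT_c\cup\{1\}$.  The probability that
  $\lambda$ is an eigenvalue of $M_n$ but not of $K_n$ tends to 0.
\end{lemma}
\begin{proof}
  On the event in question, $R=\lambda(D_G+cI)-A_G$ is invertible and
  $R-cJ_n$ is not.  So the sum of the entries of $R^{-1}$ is $n/c$.
  Condition on the components of order at least 3.  The remaining $r$
  vertices carry a matching, say with $j$ edges.  Note that
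  $\lambda\ne0,q$, as both numbers are in $\cT_c$.  These $r$ vertices
  contribute
  \[
    \frac{r-2j}{\lambda c}+\frac{2j}{\lambda(1+c)-1}
  \]
  to the sum.  Since $\lambda\ne1$, this is a nonconstant affine
  function of $j$, so at most one value of $j$ is possible.  The
  conditional probabilities $w_j$ of the values of $j$ satisfy
  \[
    \frac{w_{j+1}}{w_j}=\frac{(r-2j)(r-2j-1)\,p}{2(j+1)(n-p)}.
  \]
  There is $\varepsilon_n\to0$ such that, with probability tending to
  1, $(r-2j)/n$ and $j/n$ are within $\varepsilon_n$ of $e^{-p}$ and
  $pe^{-2p}/2$.  Uniformly over such pairs $(r,j)$, $w_{j+i}/w_j\to1$
  for each fixed $i$, and hence $w_j\to0$.  The lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mult}]
  The matrices $M_n$ and $K_n$ are diagonalizable and differ by a
  matrix of rank one.  So $N_n$ differs by at most 1 from the
  multiplicity of $\lambda$ in $K_n$, which is the sum of its
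  multiplicities over the components of $G$.  If $\lambda\in\cT_c$,
  linearly many components contribute.  Otherwise, $N_n/n\to0$ in
  probability by Theorem \ref{t:atoms} and the weak convergence of the
  ESD.  This proves 1).

  If $\lambda\in\cU_c\setminus\cT_c$, then $N_n\ge1$ whenever the graph
  in Proposition \ref{p:cycle} is a component of $G$.  This gives the
  first claim in 2).  Now let $p<1$ and $\lambda\notin\cT_c$.  With
  probability tending to 1, only the unicyclic components can
  contribute, so $N_n$ is tight.  None of them does if $G$ is a forest
  or if $\lambda\notin\cU_c$.  The rest of 2) and 3) then follow from
  Lemma \ref{l:secular} and $\cT_c\subset\cU_c$.
\end{proof}

Two questions are not settled here.  For irrational $c$, Theorem
\ref{t:atoms} identifies the atoms with $\cT_c$, but we have no
arithmetic description of that set.  For $p\ge1$ and
$\lambda\notin\cT_c$, our only upper bound on the multiplicity is
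$N_n=o(n)$ in probability, and we do not know whether $N_n$ is always
tight.

\end{document}
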